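\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\ve}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\UUU}{\mathcal U}
\newcommand{\OOO}{\mathcal O}
\newcommand{\EEE}{\mathcal E}
\newcommand{\KKK}{\mathcal K}
\newcommand{\CCC}{\mathfrak C}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\sing}{sing}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{remark}{Remark}

\title{A solution to Newton's problem in an inhomogeneous medium is determined by its singular set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plakhov proved that a convex body of least resistance is the closed convex hull of its singular points. His proof rests on the behavior of resistance under homotheties. We ask whether the conclusion survives when this symmetry is lost, and show that it does: it holds in a medium of arbitrary smooth positive density, with or without a prescribed volume. This follows from a Legendre-type condition for convex minimizers of $\int L(x,u,\nabla u)\,dx$, $x\in\R^2$, that are only of class $C^1$. We also show that when the symmetry is present, the conclusion holds in every dimension and for every nonnegative lower semicontinuous integrand $f(\nabla u)$ that is not affine on any open set.
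\end{abstract}

\begin{quote}{\small {\bf Key words and phrases:} Newton's problem of least resistance, convexity constraint, Legendre condition, genuine nonlinearity, Macbeath regions, nose stretching.}
\end{quote}

\section{Introduction}

{\bf 1.1.}\,
A body that moves through a rare cloud of particles and reflects them elastically is slowed down by the impacts. Newton computed this resistance and found the best convex body of revolution of given length and width. Buttazzo and Kawohl \cite{BK} proposed to drop the rotational symmetry. One then has to minimize
\begin{equation}\label{hom}
\int_\Om f(\nabla u(x))\,dx
\end{equation}
with $f(\xi)=1/(1+|\xi|^2)$ over the class $\CCC_M$ of convex functions $u:\Om\to[0,M]$, where $\Om\subset\R^2$ is a convex body. We take all convex functions lower semicontinuous. A minimizer exists \cite{BFK}, but its shape is unknown even when $\Om$ is a disc.

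Brock, Ferone and Kawohl \cite{BrFK} showed that $\det D^2u=0$ wherever a minimizer is $C^2$. Plakhov replaced $C^2$ by $C^1$ by means of his method of nose stretching, first for one of the minimizers \cite{P1} and then for all of them \cite{P2}. Write $\ext C$ for the set of extreme points of a convex set $C$, and $\sing C$ for the set of its boundary points with more than one plane of support.

\begin{theorem}[{\cite[Theorem 3]{P2}}]\label{tP}
Let $f\in C^2(\R^2)$, and let the least eigenvalue of $f''$ vanish only on a nowhere dense set. Then every minimizer of \eqref{hom} in $\CCC_M$ satisfies
\begin{equation}\label{incl}
\ext(\epi u)\subset\overline{\sing(\epi u)}.
\end{equation}
\end{theorem}

Inclusion \eqref{incl} implies that the body $C(u)=\{(x,z): x\in\Om,\ u(x)\le z\le M\}$ is the closed convex hull of its singular points. This deduction \cite[Corollary 1]{P2} does not involve the functional.

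Newton's problem has also been studied with a prescribed volume \cite{BG,BW} and in a medium of variable density \cite{Lo}. To our knowledge, no analogue of Theorem~\ref{tP} is known in either case.

\medskip
{\bf 1.2.}\,
The $C^2$ result is an instance of Legendre's necessary condition, so it is insensitive to the dependence of the integrand on $x$ and $u$. The $C^1$ result is obtained quite differently. The proofs in \cite{P1,P2} use the fact that a homothety with ratio $r$ multiplies the resistance of a piece of surface by $r^2$, whatever its center. A variable density destroys this identity, and so does the Lagrange term of a volume constraint. This suggests the following question.

\begin{quote}
Is an optimal body determined by its singular set only because the resistance is homogeneous?
\end{quote}

Our main result says that homogeneity is not needed.

\begin{theorem}\label{tmain}
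Let $\rho>0$ and $V$ be $C^4$ functions on $\R^3$. Let $u$ minimize
$$
\int_\Om\Big(\frac{\rho(x,u)}{1+|\nabla u|^2}+V(x,u)\Big)dx
$$
either in $\CCC_M$ or among the functions of $\CCC_M$ with a prescribed value of $\int_\Om u\,dx$. Then \eqref{incl} holds. In particular, $C(u)$ is the closed convex hull of its singular points.
\end{theorem}

We derive it from a local statement about general functionals
$$
F(u)=\int_\Om L(x,u,\nabla u)\,dx,\qquad L=L(x,z,\xi)\in C^4(\R^2\times\R\times\R^2).
$$
If $\vphi$ has compact support in the interior of $\Om$, the difference $F(u+\vphi)-F(u)$ is understood as an integral over that support.

\begin{theorem}\label{tloc}
Let $u:\Om\to\R$ be convex, $\UUU\subset\Om$ open and $\check x\in\UUU$. Assume that

{\rm (i)} $u\in C^1(\UUU)$;

{\rm (ii)} $(\check x,u(\check x))\in\ext(\epi u)$;

{\rm (iii)} at $(\check x,u(\check x),\nabla u(\check x))$ the matrix $L_{\xi\xi}$ is nondegenerate and has a negative eigenvalue;

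{\rm (iv)} at the same point, $L_{\xi\xi\xi}[\tau,\tau,\tau]\ne0$ for every $\tau\neq0$ with $L_{\xi\xi}[\tau,\tau]=0$.

\noindent Then for every $\ve>0$ there is a function $\vphi$ with compact support in $\UUU$ such that $u+\vphi$ is convex, $|\vphi|<\ve$, $\int\vphi\,dx=0$ and $F(u+\vphi)<F(u)$.
\end{theorem}

Condition (iv) is void if $L_{\xi\xi}$ is negative definite. Otherwise Euler's equation is hyperbolic, and (iv) says that it is genuinely nonlinear in the sense of Lax.

The passage to Theorem~\ref{tmain} uses a simple lemma, valid in any dimension.

\begin{lemma}\label{lsel}
Suppose that $u\in\CCC_M$ violates \eqref{incl}. Then for almost every $p$ in some nonempty open set, the plane of support with slope $p$ meets $\epi u$ at a single point $(x,u(x))$, where $x$ is interior to $\Om$, $0<u(x)<M$, and $u$ is $C^1$ near $x$.
\end{lemma}

\begin{proof}
The body $C=\epi u\cap\{z\le M+1\}$ has an extreme point with an open neighborhood $\OOO\subset\{z<M+1\}$ free of singular points. This point can be strictly separated from $\conv(C\setminus\OOO)$. Hence the normals whose support sets lie in $\OOO$ form a nonempty open set. Discard the horizontal and vertical normals. The remaining support sets lie over the interior of $\Om$, since each point over $\partial\Om$ has a horizontal normal. On them $\nabla u\ne0$, so $0<u<M$. Finally, almost every support set is a point.
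\end{proof}

\noindent{\it Proof of Theorem \ref{tmain}.}
For $f(\xi)=1/(1+|\xi|^2)$ the eigenvalues of $f''$ are $-2(1+|\xi|^2)^{-2}$ and $(6|\xi|^2-2)(1+|\xi|^2)^{-3}$. On any straight line $f$ has the form $1/(c+s^2)$, and the second derivative of this function has only simple zeros. Thus $L=\rho f+V$ satisfies (iii) and (iv) whenever $|\xi|^2\ne1/3$. If \eqref{incl} fails, Lemma~\ref{lsel} provides a point with $0<u<M$ to which Theorem~\ref{tloc} applies, and so $u$ is not a minimizer. \hfill$\Box$
\medskip

Our second result shows that homogeneity, when it is present, makes all smoothness assumptions on the integrand unnecessary.

\begin{theorem}\label{trough}
Let $\Om\subset\R^N$ be a convex body, $N\geq 1$. Let $f:\R^N\to[0,+\infty]$ be lower semicontinuous and not affine on any nonempty open set. Then every minimizer of \eqref{hom} in $\CCC_M$ with finite resistance satisfies \eqref{incl}.
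\end{theorem}

The examples in \cite[Remark 2]{P2} show that the last assumption on $f$ cannot be dropped.

\begin{remark}
Condition {\rm(iv)} is used only to obtain a H\"older estimate for $\nabla u$, and any exponent greater than $1/3$ suffices for the rest of the proof. So Theorem~\ref{tloc} holds without {\rm(iv)} if $u\in C^{1,\alpha}(\UUU)$ with $\alpha>1/3$.
\end{remark}

\begin{remark}
Several of our tools are borrowed. The variation in subsection~\ref{sindef} is a smooth version of the stretching along a segment in \cite{P2}. The proof of Theorem~\ref{trough} iterates the one-point stretching of \cite{P1}, which is shown there to preserve optimality for continuous $f$ and $N=2$. The Legendre transform was applied to Newton's problem in \cite{LZ}. Variations at a single point of positive generalized curvature, as in Lemma~\ref{ldeg}, are used for other functionals in \cite{RSW,ZZ}. Disintegration along the faces of a convex function is studied in \cite{CD}. Proposition~\ref{pH} is modeled on the regularity of continuous solutions of scalar balance laws \cite{D,CMP}, with a weight inspired by \cite{Lax}. The engulfing property of Macbeath regions goes back to \cite{ELR}.
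\end{remark}

We have not been able to settle the following statement.
\medskip

{\bf Conjecture.} {\it Theorem~\ref{tloc} is true without condition {\rm(iv)}.}

\section{Proof of Theorem \ref{tloc}}

\subsection{A toy example}

Let $w(x,t)$ be a continuous solution of $w_t+ww_x=0$ for $-T\le t\le0$. Suppose that it has locally bounded variation and increases in $x$ from $-\infty$ to $+\infty$. For a bump function $\chi\ge0$ the chain rule gives
$$
\chi(w)_t+(w\chi(w))_x=\chi(w)w_x,\qquad\text{hence}\qquad \frac d{dt}\int\chi(w)\,dx=\int\chi(s)\,ds .
$$
Therefore $\int\chi(w(x,0))\,dx\ge T\int\chi$, which means that the slope of $w(\cdot,0)$ is at most $1/T$. Continuity has been turned into a quantitative estimate. The nonlinearity is essential here: for $L=-\xi_1\xi_2$, every sum of convex $C^1$ functions of $x_1$ and of $x_2$ solves Euler's equation.

The proof follows this pattern. A $C^1$ minimizer solves Euler's equation up to a small error, and this yields a H\"older estimate for $\nabla u$. The estimate forces the existence of small caps on the graph in which the dependence of $L$ on $(x,z)$ is negligible. Stretching such a cap decreases $F$.

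\subsection{The first variation}

Suppose that the theorem is false for some $\ve$. Below, $C$ and $c$ denote positive constants that may change from line to line, and $B_r$ is the open disc of radius $r$ centered at $0$.

Take a closed disc $D\subset\UUU$ centered at $\check x$, at all points of which (iii) and (iv) hold. Put
$$
v(p)=\max_{x\in D}\big(p\cdot x-u(x)\big).
$$
The set $\Phi(p)=\partial v(p)$ on which the maximum is attained will be called a {\it face}. A face consisting of one point is an {\it exposed point}. Let
$$
W=\{p:\Phi(p)\subset\operatorname{int}D\},\qquad U=\{x\in\operatorname{int}D:\nabla u(x)\in W\}.
$$
These sets are open, and for $p\in W$ the face $\Phi(p)$ is the level set $\{\nabla u=p\}$. By (ii) there is an affine function that is smaller than $u$ on $\partial D$ and greater than $u$ at $\check x$. Its slope belongs to $W$, so $W\ne\emptyset$.

For symmetric matrices put $[X,Y]=X_{11}Y_{22}-2X_{12}Y_{12}+X_{22}Y_{11}$. If $X(p)$ is continuous with compact support in $W$, then
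\begin{equation}\label{push}
\int X(\nabla u):D^2u=\int[X,D^2v].
\end{equation}
If $\tilde v=v+\psi$ is convex, $\psi$ has compact support in $W$, $\tilde u$ is the Legendre transform of $\tilde v$, and $f\in C^2$, then
\begin{equation}\label{MA}
\int_D\big(f(\nabla\tilde u)-f(\nabla u)\big)dx=\int f\,(\det D^2\tilde v-\det D^2v)=\frac12\int\psi\,[f'',D^2v+D^2\tilde v].
\end{equation}
Here the Hessians and their determinants are measures. For smooth strictly convex functions these formulas follow from the substitution $p=\nabla u(x)$ and integration by parts. The general case follows by approximation.

The map $\nabla u$ is continuous and has bounded variation, so the ordinary chain rule applies to it \cite[Theorem 3.96]{AFP}. Euler's expression is therefore the measure
$$
\gamma=\operatorname{div}\big(L_\xi(x,u,\nabla u)\big)-L_z=A:D^2u+b\,dx,
$$
where $A=L_{\xi\xi}$ and $b=\sum_iL_{\xi_ix_i}+\xi\cdot L_{\xi z}-L_z$ are $C^2$ functions evaluated at $(x,u,\nabla u)$. Adding $\lambda z$ to $L$ affects neither the hypotheses nor the conclusion of the theorem.

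\begin{lemma}\label{lfirst}
After a suitable term $\lambda z$ is added to $L$, the following holds.

{\rm(a)} $\int\eta(\nabla u)\,\ell\,d\gamma=0$ for every $\eta\in C_c(W)$ and every affine function $\ell(x)$.

{\rm(b)} Let $u+\vphi_k$ be convex, let $\sup|\vphi_k|\to0$, and let the supports of $\vphi_k$ shrink to an exposed point of $U$. Then $F(u+\vphi_k)-F(u)\ge-o(1)\int|\vphi_k|\,dx$.
\end{lemma}

Statement (a) does not give $\gamma=0$, because the graph may contain segments. It does imply that $\gamma$ is small where the segments are short. Let $d(x)$ be the diameter of the face containing $x$.

\begin{lemma}\label{lerr}
After $W$ is replaced by a nonempty open subset, there is a measure $\nu\ge0$ on $U$ such that
$$
|\gamma|\le C\,d^2\,(\Delta u+\nu)\qquad\text{and}\qquad \nu(E)\le|E|^{1/2}|\widehat E|^{1/2}.
$$
Here $E$ and $\widehat E$ are any Borel sets such that $\widehat E$ contains all faces meeting $E$, and $|E|$ is the area of $E$.
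\end{lemma}

Both lemmas are proved in Section~\ref{stech}.

By Alexandrov's theorem, for almost every $p\in W$ there are a point $x_0$ and a symmetric matrix $G\ge0$ such that $\Phi(p+q)=x_0+Gq+o(|q|)$. We call such $p$ {\it typical}. When working at a typical point we translate the coordinates and subtract an affine function from $u$, changing $L$ accordingly, so that $p=0$, $x_0=0$ and $u(0)=0$. Constants may depend on the point. Put
$$
\om(r)=\sup_{B_r}|\nabla u|.
$$
For small $r$ all faces meeting $B_r$ lie in $B_{C\om(r)}$. By Lemma~\ref{lerr},
\begin{equation}\label{gam}
|\gamma|\le C\om(r)^2(\Delta u+\nu)\ \text{ on }B_r,\qquad \nu(E)\le C\om(r)|E|^{1/2}\ \text{ for }E\subset B_r .
\end{equation}
We also have
\begin{equation}\label{lap}
c\,r\,\om(r/4)\le\Delta u(B_r)\le2\pi r\,\om(r).
\end{equation}
The upper bound is the divergence theorem. For the lower bound, note that $0\le u\le x\cdot\nabla u$, so the mean of $u$ over $\partial B_r$ is at most $\Delta u(B_r)/2\pi$. This bounds $u$ on $B_{r/2}$ by subharmonicity, and then $\nabla u$ on $B_{r/4}$ by convexity.

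\begin{lemma}\label{ldeg}
At every typical point $\det G=0$.
\end{lemma}

\begin{proof}
Otherwise $u(ry)/r^2\to Q(y)=\frac12y\cdot G^{-1}y$ in $C^1(\overline{B_1})$ as $r\to0$. The value $A_0$ of $A$ at the origin has a negative eigenvalue. So there is a rapidly oscillating $\chi\in C_c^\infty(B_1)$ with $\int A_0[\nabla\chi,\nabla\chi]<0$. Multiplying $\chi$ by a small number of suitable sign, we can assume that $Q+\chi$ is convex and that
$$
\int_{\{\chi>\delta\}}A_0[\nabla\chi,\nabla\chi]\,dy<0
$$
for some $\delta>0$ with $|\{\chi=\delta\}|=0$. Put $\vphi_r(ry)=\big(r^2(Q(y)+\chi(y)-\delta)-u(ry)\big)_+$ for $y\in B_1$, and $\vphi_r=0$ outside $B_r$. For small $r$ the function $u+\vphi_r$ is convex, and
$$
F(u+\vphi_r)-F(u)=-\int\vphi_r\,d\gamma+\frac{r^4}2\int_{\{\chi>\delta\}}A_0[\nabla\chi,\nabla\chi]\,dy+o(r^4).
$$
Since $\om(r)=O(r)$, the first term on the right is $O(r^6)$ by \eqref{gam} and \eqref{lap}. As $\int|\vphi_r|=O(r^4)$, this contradicts Lemma~\ref{lfirst}(b).
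\end{proof}

The signature of $A$ is constant on $D$. We treat the two possible cases separately.

\subsection{The matrix $A$ is negative definite}

Here $\Delta u\le C(dx+|\gamma|)$. At a typical point, \eqref{gam} and \eqref{lap} give
$$
\om(r/4)\le C\big(r+\om(r)^3\big)\le Cr+\om(r)/8
$$
for small $r$. It follows that $\om(r)=O(r)$. Thus $|q|\le C|x|$ for small $q$ and $x\in\Phi(q)$, so $G$ is nondegenerate. This contradicts Lemma~\ref{ldeg}.

\subsection{The matrix $A$ is indefinite}\label{sindef}

This case rests on two propositions, which are proved in Section~\ref{stech}.

\begin{propo}\label{pH}
At every typical point $\om(r)=O(r^\alpha)$ with $\alpha=2/5$.
\end{propo}

From now on we use only that $1/3<\alpha\le1$. For $h>0$ define the Macbeath region
$$
S_h(p)=\{q:\ v(p+q)+v(p-q)-2v(p)\le h\}.
$$
It is a centrally symmetric convex body. Let $p=0$ be typical. By (i), $v$ is not affine on any segment centered at $0$, so $S_h(0)$ shrinks to a point as $h\to0$.

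By John's theorem, $S_h(0)$ lies between an ellipse with semiaxes $a_1\ge a_2$ and its dilation by $\sqrt2$. Using the axes of the ellipse as coordinate axes, define the {\it normalized function}
\begin{equation}\label{norm}
\hat v(y)=h^{-1}v(a_1y_1,a_2y_2).
\end{equation}
Then $0\le\hat v\le1$ on $B_1$, so $\hat v$ is $4$-Lipschitz on $B_{3/4}$. Let $X_h$ be the union of the faces $\Phi(a_1y_1,a_2y_2)$ over $y\in B_{1/2}$. It lies in the rectangle $|x_i|\le4h/a_i$. Together with \eqref{push}, this gives for small $h$
\begin{equation}\label{X}
\sup_{X_h}|x|\le\frac{Ch}{a_2},\qquad|X_h|\le\frac{Ch^2}{a_1a_2},\qquad\Delta u(X_h)\le\frac{Cha_1}{a_2}.
\end{equation}
Since $|\nabla u|$ takes the value $a_1/4$ on $X_h$, Proposition~\ref{pH} yields $a_1^{1/\alpha}a_2\le Ch$. Consequently,
\begin{equation}\label{area}
|S_h(0)|\le Ch^\theta,\qquad\text{where }\ \theta=\frac{2\alpha}{1+\alpha}>\frac12 .
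\end{equation}
Further, $a_2^2\ge ch$ because $v(q)=O(|q|^2)$, and $a_1^2/h\to\infty$ by Lemma~\ref{ldeg}. In particular $a_1^{1/\alpha}\le Ca_2$. Hence, as $h\to0$,
\begin{equation}\label{small}
\frac{ha_1}{a_2^2}\to0,\qquad\frac h{a_1a_2}\to0,\qquad\frac{a_1^3}{a_2}\to0 .
\end{equation}

A limit of normalized functions could be affine along a family of segments, and then it would admit no variation with compact support. The inequality $\theta>1/2$ allows us to avoid this.

\begin{propo}\label{pS}
There exist a typical point $p$, a number $\ve_0>0$ and a sequence $h_k\to0$ such that $S_{\ve_0h_k}(p)\subset\frac1{24}S_{h_k}(p)$.
\end{propo}

Fix this point and write $h=h_k$. We pass to subsequences without mention. The normalized functions $v_k$ converge uniformly on $B_{3/4}$ to a convex function $v_\infty\ge0$ with
\begin{equation}\label{strict}
v_\infty(0)=0,\qquad v_\infty(y)+v_\infty(-y)\ge\ve_0\quad\text{for }|y|=1/12 .
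\end{equation}

{\bf [1]} {\it There is an affine function $\ell$ with $\ell(0)>0$ and $\ell<v_\infty$ on $\partial B_{1/4}$.}

Otherwise, by the separation theorem, $0$ is a convex combination $\lambda_1y^1+\lambda_2y^2+\lambda_3y^3$ of zeros of $v_\infty$ lying on $\partial B_{1/4}$. Let $\lambda_1\ge1/3$. Then $v_\infty$ vanishes at $\lambda_1y^1$ and at $-\lambda_1y^1=\lambda_2y^2+\lambda_3y^3$, contrary to \eqref{strict}.
\medskip

{\bf [2]} Put $f(\xi)=L(0,0,\xi)$ and $f_k(y)=f(a_1y_1,a_2y_2)/(a_1a_2)$, so that
$$
f_k''=\begin{pmatrix}(a_1/a_2)f_{11}&f_{12}\\ f_{12}&(a_2/a_1)f_{22}\end{pmatrix},\qquad\det f_k''\le-c\ \text{ on }B_1 .
$$
{\it The total variation of the measure $[f_k'',D^2v_k]$ on $B_{1/2}$ tends to zero.}

Indeed, let $\hat\eta\in C_c(B_{1/2})$, $|\hat\eta|\le1$, and put $\eta(a_1y_1,a_2y_2)=\hat\eta(y)$. By \eqref{push} and Lemma~\ref{lfirst}(a),
$$
h\int\hat\eta\,[f_k'',D^2v_k]=\int\eta(\nabla u)\big(f''(\nabla u)-A\big):D^2u-\int\eta(\nabla u)\,b\,dx .
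$$
We have $|f''(\nabla u)-A|\le C|x|$. By \eqref{X} and \eqref{small}, the right-hand side is $O\big(h^2a_1/a_2^2+h^2/(a_1a_2)\big)=o(h)$.
\medskip

{\bf [3]} {\it There is a vector $\tau$ such that $f_k''[\tau,\tau]\le-c$ on $B_1$ for large $k$.}

By Taylor's formula and \eqref{small}, the upper left entry of $f_k''$ equals $l_k(y_1)+O(1)$ with $l_k$ affine. The other entries are bounded and converge uniformly to constants $c_{12}$ and $c_{22}$.

Suppose that $\|l_k\|\to\infty$. Dividing by $\|l_k\|$ in {\bf[2]} and passing to the limit, we get $l(y_1)\,\partial_{22}v_\infty=0$ on $B_{1/2}$ for a nonzero affine $l$. Then $v_\infty$ is affine on all vertical chords of $B_{1/2}$ except possibly one, and hence on all of them. This contradicts \eqref{strict}.

So $f_k''$ is bounded. If $a_1/a_2$ stays bounded, then $f_k''$ converges uniformly to a constant indefinite matrix, and the claim follows. Otherwise $c_{22}=0$, hence $c_{12}\ne0$, and we take $\tau=(1,-Kc_{12})$ with $K$ large.
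\medskip

{\bf [4]} {\it The variation.} Put $w(y)=\ell(y)+\frac\delta2(\tau^\perp\cdot y)^2$, with $\delta>0$ so small that $w<v_\infty$ on $\partial B_{1/4}$. Let $\psi_k=(w-v_k)_+$ in $B_{1/4}$ and $\psi_k=0$ elsewhere, and let $\psi(a_1y_1,a_2y_2)=h\psi_k(y)$. For large $k$ the function $v+\psi$ is convex. Denote its Legendre transform by $u+\vphi_k$.

Clearly $-Ch\le\vphi_k\le0$. If $u$ or $u+\vphi_k$ has at $x$ a subgradient outside the support of $\psi$, then $\vphi_k(x)=0$. Hence $\vphi_k$ is supported in $X_h$, and both gradients are $O(a_1)$ where $\vphi_k\ne0$. In particular,
$$
\int|\vphi_k|\,dx\le\frac{Ch^3}{a_1a_2}=o(h^2).
$$
We have $[f_k'',D^2w]=\delta f_k''[\tau,\tau]$, and $\int\psi_k\,dy\ge c$ because $w(0)>0$. So \eqref{MA}, {\bf[2]} and {\bf[3]} give
$$
\int\big(f(\nabla u+\nabla\vphi_k)-f(\nabla u)\big)dx=\frac{h^2}2\int\psi_k\,[f_k'',D^2v_k+D^2w]\le-ch^2 .
$$
Finally, write
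$$
L(x,z,\xi)=f(\xi)+L^0(x,z)+L^1(x,z)\cdot\xi+O\big((|x|+|z|)|\xi|^2\big).
$$
By the divergence theorem, the terms with $L^0$ and $L^1$ contribute to $F(u+\vphi_k)-F(u)$ the amount
$$
\int\!\!\int_u^{u+\vphi_k}(L^0_z-\operatorname{div}_xL^1)\,dz\,dx=o(h^2).
$$
The remainder contributes $O\big((h/a_2)\,a_1^2\,|X_h|\big)=O(h^3a_1/a_2^2)=o(h^2)$. Therefore $F(u+\vphi_k)-F(u)\le-ch^2$, in contradiction with Lemma~\ref{lfirst}(b). Theorem~\ref{tloc} is proved.

\section{Proof of Theorem \ref{trough}}

We use standard facts about the support function $h_K$, the surface area measure $S_K$ and the mixed area measures of convex bodies in $\R^{N+1}$; see \cite{S}. For a unit vector $n=(n',n_{N+1})$ put $g(n)=|n_{N+1}|f(n'/|n_{N+1}|)$ if $n_{N+1}<0$, and $g(n)=0$ otherwise. The function $g$ and the functional $\mathcal F(K)=\int g\,dS_K$ are lower semicontinuous. The resistance of $u$ equals $\mathcal F(C)$, where $C=\epi u\cap\{z\le M+1\}$.

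Suppose that \eqref{incl} fails. Take a point $r_0$ given by Lemma~\ref{lsel} and a small open ball $\OOO\subset\Om\times(0,M)$ about it that contains no singular points. Then $C$ minimizes $\mathcal F$ among the convex bodies that agree with it outside $\OOO$. For $O_0\notin C$ put
$$
C^+=\conv(C\cup\{O_0\}),\qquad\Sigma=\{n:O_0\cdot n>h_C(n)\}.
$$
The point $r_0$ is regular and exposed. So if $O_0$ is close enough to $r_0$, then $\Sigma$ lies in the lower hemisphere and
\begin{equation}\label{vis}
r\in C^+,\quad n\in\Sigma,\quad r\cdot n\ge h_C(n)\quad\Longrightarrow\quad r\in\OOO .
\end{equation}
In particular $C^+\setminus C\subset\OOO$. Call a convex body $K$ {\it good} if $C\subset K\subset C^+$, $\mathcal F(K)=\mathcal F(C)$, and every point of $\partial K$ with a normal in $\Sigma$ is regular. The body $C$ is good.

\begin{lemma}\label{lnose}
Let $K$ be good, $O\in(\operatorname{int}C^+)\setminus K$ and $\tilde K=\conv(K\cup\{O\})$. Then $K^s=(1-s)K+s\tilde K$ is good for $0\le s<1$.
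\end{lemma}

\begin{proof}
Put the origin at $O$. Then $h_{\tilde K}=h_K+\psi$ with $\psi=(-h_K)_+$, and $\{h_K\le0\}\subset\Sigma$. Let $S^-$ be the restriction of $S_K$ to $\{h_K<0\}$. Then $S_{\tilde K}-S_K=\sigma-S^-$, where $\sigma\ge0$ is the area measure of the added conical surface.

Inspecting each ray from $O$, we see that $K^s\cup(1-s)\tilde K=\tilde K$ and $K^s\cap(1-s)\tilde K=(1-s)K$. The surface area measure is a valuation, so
\begin{equation}\label{forw}
S_{K^s}-S_K=\big(1-(1-s)^N\big)(\sigma-S^-).
\end{equation}

For small $t>0$ consider the body
$$
K_t=K\cap(1+t)K=\{r:\ r\cdot n\le h_K(n)-t\psi(n)\ \text{ for all }n\}.
$$
By \eqref{vis} and compactness it agrees with $C$ outside $\OOO$. A regular point of $\partial K_t$ with normal $n$ lies on $\partial K$ if $h_K(n)\ge0$, and on $(1+t)\partial K$ otherwise. Hence
\begin{equation}\label{back}
S_{K_t}-S_K=\big((1+t)^N-1\big)S^--\mu_t,\qquad\mu_t\ge0 .
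\end{equation}

We claim that $(h_{K_t}-h_K)/t\to-\psi$ uniformly. The quotient is at most $-\psi$. Let $r\in\partial K$ have normal $n$. If $h_K>0$ at all normals at $r$, then $r\in K_t$ for small $t$. Otherwise $r$ is regular and $h_K(n)\le0$. In that case, for every $y$ with $y\cdot n<h_K(n)$ we have $r+ty\in K_t$ for small $t$. This proves pointwise convergence. The convergence is monotone, since $h_{K_t}$ is concave in $t$, and so it is uniform by Dini's theorem.

For any convex bodies $Q$ and $K'$, the symmetry of mixed volumes gives
$$
\int h_Q\,d(S_{K'}-S_K)=\sum_{i=0}^{N-1}\int(h_{K'}-h_K)\,dS\big(Q,K'[i],K[N-1-i]\big).
$$
Mixed area measures are weakly continuous. So the derivatives of $\int h_Q\,dS_{K_t}$ at $t=0$ and of $\int h_Q\,dS_{K^s}$ at $s=0$ are opposite. By \eqref{forw} and \eqref{back} this means that $t^{-1}\int h_Q\,d\mu_t\to N\int h_Q\,d\sigma$. Taking a ball for $Q$ bounds the masses, and differences of support functions are dense among continuous functions. Hence $\mu_t/t\to N\sigma$ weakly.

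Since $\mathcal F(K_t)\ge\mathcal F(K)$ and $g$ is lower semicontinuous, \eqref{back} now gives $\int g\,d\sigma\le\int g\,dS^-$. By \eqref{forw}, $\mathcal F(K^s)\le\mathcal F(K)$, and equality holds by minimality. Finally, every normal cone of $K^s$ is contained in a normal cone of its summand $(1-s)K$. So $K^s$ is good.
\end{proof}

Let $\mathcal N$ be the closure of the family of good bodies in the Hausdorff metric. All its members have resistance $\mathcal F(C)$. By Lemma~\ref{lnose}, if $K\in\mathcal N$ and $O\in\operatorname{int}C^+$, then $\conv(K\cup\{O\})\in\mathcal N$. Adding points one at a time, we find that $\mathcal N$ contains every convex body between $C$ and $C^+$.

Take $O\in(\operatorname{int}C^+)\setminus C$ and linearly independent unit vectors $n^0,\dots,n^N$ with $O\cdot n^i>h_C(n^i)$. The body $\{r\in C^+:(r-O)\cdot n^i\le0\text{ for all }i\}$ contains $C$ and has a simple vertex at $O$. Cut off a small simplex at this vertex by a hyperplane with unit normal $n=\sum c_in^i$, where $c_i>0$. The areas of the facets of the simplex are proportional to $1,c_0,\dots,c_N$, and the resistance does not change. Hence $g(n)=\sum c_ig(n^i)<\infty$. This says that $f$ is affine on an open set, a contradiction.

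\section{Proofs of technical statements}\label{stech}

\subsection{Proof of Lemma \ref{lfirst}}

Let $\KKK$ be the convex cone of functions $\vphi$ with compact support in $U$ such that $u+t\vphi$ is convex for small $t>0$. For $\vphi\in\KKK$,
\begin{equation}\label{var}
F(u+t\vphi)-F(u)=-t\int\vphi\,d\gamma+O(t^2).
\end{equation}
Given $\eta$ and $\ell$, let $T_y$ be the affine function tangent to $u$ at $y$, and put
$$
u_s(x)=\max_{y\in D}\big(T_y(x)+s\,\eta(\nabla u(y))\,\ell(x)\big),\qquad x\in D .
$$
This function is convex. Let $Y\subset U$ be the compact set where $\nabla u\in\operatorname{supp}\eta$. For $y\in Y$ and $x\notin Y$ we have $T_y(x)<u(x)$. So, for small $s>0$, $u_s=u$ outside any prescribed neighborhood of $Y$.

The maximizing $y$ satisfies $T_y(x)\ge u(x)-Cs$. By (i) and compactness, $\nabla u(y)-\nabla u(x)\to0$ uniformly as $s\to0$. Hence the functions $(u_s-u)/s\in\KKK$ converge uniformly to $\eta(\nabla u)\ell$.

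In particular, $\int\vphi\,dx$ takes both signs on $\KKK$. Since the theorem is assumed false, \eqref{var} gives $\int\vphi\,d\gamma\le0$ for all $\vphi\in\KKK$ with $\int\vphi\,dx=0$. By separation in the plane, there is $\lambda$ such that $\int\vphi\,d\gamma\le\lambda\int\vphi\,dx$ on $\KKK$. After adding $\lambda z$ to $L$ we have $\int\vphi\,d\gamma\le0$ on $\KKK$. Approximating $\pm\eta(\nabla u)\ell$ yields (a).

To prove (b), take $\ell=1$ and a nonzero $\eta\ge0$ for which $Y$ avoids the given exposed point. For any $\delta>0$ we obtain $\vphi_\pm\in\KKK$, supported away from this point, with $\int\vphi_\pm\,dx=\pm1$ and $|\int\vphi_\pm\,d\gamma|<\delta$. Put $t=|\int\vphi_k\,dx|$. For large $k$, one of the functions $\vphi_k+t\vphi_\pm$ is an admissible variation with zero integral, and its two terms have disjoint supports. By \eqref{var}, $F(u+\vphi_k)-F(u)\ge-\delta t-O(t^2)$.

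\subsection{Proof of Lemma \ref{lerr}}

We disintegrate all measures along the faces, with respect to the image of $dx+\Delta u$ under $\nabla u$. Parametrize each one-dimensional face affinely by $s\in[0,1]$. We claim that on almost every such segment the conditional measures of $D^2u$ and $dx$ are
\begin{equation}\label{cond}
\Lambda\,ds\qquad\text{and}\qquad\big(m_0+m_1(s-\tfrac12)\big)ds,
\end{equation}
where $\Lambda\ge0$ is a constant matrix and $|m_1|\le2m_0$.

For all but countably many directions, the segments with that direction form a null set. Take such a direction as the $x_1$-axis. It suffices to consider the family of segments that cross a given line $x_2=t_0$ at an interior point. Since $u$ is convex and $C^1$, a segment of this family is determined by the value $p_1$ of $u_1=\partial u/\partial x_1$ on it. Its equation is $x_1=X(p_1,t)$, $x_2=t$, where $X$ is affine in $t$ and increasing in $p_1$.

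Slicing by horizontal lines shows that $u_{11}$, restricted to the family, is the image of $dp_1\,dt$. So it is uniform along the segments. Three choices of the axis give the claim for $D^2u$.

Next let $E$ be a Borel set of values of $p_1$ whose segments meet two lines $x_2=t_1$ and $x_2=t_2$. On $E$ the function $X(\cdot,t_i)$ coincides with the monotone inverse of $u_1(\cdot,t_i)$, and this inverse is continuous at the points of $E$. For $t\in[t_1,t_2]$ the length of $X(E,t)$ is therefore the Stieltjes measure of $E$ generated by the corresponding convex combination of the two inverses. So it is affine in $t$.

It remains to see that the endpoints have zero area. Fix $t_1<t_0$, and let $E_t$ correspond to the segments that meet $x_2=t_1$ and end at height $t>t_0$. If $X(E_t,t)$ has positive length, then so does $X(E_t,t_0)$, by the affine dependence just proved. The latter sets are disjoint, so this happens for only countably many $t$. The lower endpoints are treated in the same way. This proves \eqref{cond}.

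Let $\nu$ be obtained from $dx$ by spreading the conditional mass of each face uniformly over that face. On the segments its conditional measure is $m_0\,ds$, and elsewhere $\nu=dx$. A subset of $[0,1]$ of length $l$ has measure at least $l^2$ with respect to any affine probability density. The Cauchy--Schwarz inequality now gives $\nu(E)^2\le|E|\,|\widehat E|$.

To estimate $\gamma$ we distinguish two cases.

(A) $b\ne0$ at some exposed point of $U$. We replace $W$ by a small disc about the gradient at this point. Then $|b|\ge c$ on $U$.

(B) $b=0$ at all exposed points of $U$. By Straszewicz's theorem, $b$ then vanishes at the extreme points of every face in $U$.

By Lemma~\ref{lfirst}(a), the conditional measures of $\gamma$ annihilate affine functions. In particular $\gamma=0$ on the set of exposed points.

There are at most countably many two-dimensional faces. On each of them $D^2u=0$, so $\gamma=b\,dx$ and $\int b\,dx=0$. Thus in case (A) there are no such faces. In case (B), Taylor's formula gives $|b|\le Cd^2$ on them, because each point is a convex combination of extreme points.

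On a segment the density of $\gamma$ is
$$
\Gamma(s)=A(s):\Lambda+b(s)\big(m_0+m_1(s-\tfrac12)\big).
$$
Along the segment $x$ and $u$ are affine and $\nabla u$ is constant. Hence $|A'|+|b'|\le Cd$ and $|A''|+|b''|\le Cd^2$. The function $\Gamma$ is orthogonal to $1$ and $s$, so it has two zeros, and $\Gamma'$ has a zero. Therefore
$$
|\Gamma|\le\max|\Gamma''|\le Cd^2(|\Lambda|+m_0)+2|m_1|\max|b'| .
$$
In case (A), evaluating $\Gamma'$ at its zero gives $|m_1|\le Cd(|\Lambda|+m_0)$. In case (B), $b(0)=b(1)=0$ gives $|b'|\le Cd^2$. In both cases $|\Gamma|\le Cd^2(|\Lambda|+m_0)$, as required.

\subsection{Proof of Proposition \ref{pH}}

After a linear change of variables we can assume that $A_{11}=A_{22}=0$ at the origin. Estimates \eqref{gam} and \eqref{lap} remain valid. Let $T>0$ be small. On $B_{4T}$ put
$$
\om=\om(4T),\qquad\epsilon=\om^2+T,\qquad\EEE=\epsilon\,\Delta u+dx+\om^2\nu .
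$$
Divide the definition of $\gamma$ by $2A_{12}$ and linearize the coefficients in $\nabla u=(u_1,u_2)$. Using \eqref{gam}, we get
\begin{equation}\label{eq}
u_{12}+\kappa\,u_{11}+\sigma\,u_{22}=E,\qquad|E|\le C\EEE,
\end{equation}
where $\kappa=\kappa_1u_1+\kappa_2u_2$ and $\sigma=\sigma_1u_1+\sigma_2u_2$ with constant $\kappa_i,\sigma_i$. Condition (iv) means that $\kappa_1\ne0$ and $\sigma_2\ne0$. Both $\Delta u(B_{4T})$ and $\nu(B_{4T})$ are $O(\om T)$, so
\begin{equation}\label{mixed}
|u_{12}|\le C(\om\,\Delta u+\EEE),\qquad|u_{12}|(B_{4T})\le C\epsilon T .
\end{equation}

Let $|t_0|\le r\le T$, and write $u_1(\pm r,t_0)=\bar p\pm3m$, so that $0\le m\le\om$. We claim that
\begin{equation}\label{claim}
m\le C\big(r/T+T^{2/3}+\om^{7/4}\big).
\end{equation}
We can assume that $m\ge K\epsilon$ with a large constant $K$, since otherwise \eqref{claim} is clear. Replacing $x$ by $-x$ if necessary, we can also assume that $\kappa_1>0$. We work in the rectangle $|x_1|\le3T$, $t_0-T\le x_2\le t_0$, with $x_2$ in the role of time. Define
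$$
R=u_1-\bar p+\sigma_1u_1u_2+\tfrac12\sigma_2u_2^2,\qquad\chi=(1-R^2/m^2)_+^3,\qquad\Theta=(1+u_2)\chi .
$$
For large $K$ we have $|R-(u_1-\bar p)|\le m/4$.

By \eqref{mixed}, the mean of $u_1(\cdot,t)$ over $[T,2T]$ differs from its value at $t=t_0$ by at most $C\epsilon\le m$. Since $u_1$ is monotone in $x_1$, it follows that $u_1-\bar p\ge2m$ for $x_1\ge2T$. Likewise $u_1-\bar p\le-2m$ for $x_1\le-2T$. So $\chi$ vanishes near the lateral sides of the rectangle. Moreover, on every horizontal section the continuous function $u_1-\bar p$ runs through $[-m/4,m/4]$, whence
\begin{equation}\label{prod}
\int\chi\,du_1(\cdot,t)\ge cm .
\end{equation}

The function $R$ is an approximate Riemann invariant. Indeed, \eqref{eq} gives
$$
\partial_2R+\kappa\,\partial_1R=(1+\sigma_1u_2)E-\sigma_1u_2\sigma\,u_{22}+\kappa\sigma\,u_{12},
$$
and the right-hand side is bounded by $C\EEE$. By the chain rule,
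$$
\partial_2\Theta+\partial_1(\kappa\Theta)=\chi\big(u_{22}+\kappa u_{12}+(1+u_2)(\kappa_1u_{11}+\kappa_2u_{12})\big)+(1+u_2)\frac{d\chi}{dR}(\partial_2R+\kappa\,\partial_1R).
$$
Use \eqref{mixed} and $|d\chi/dR|\le6\chi^{2/3}/m$. For small $T$ the right-hand side is at least $c\chi\,\Delta u-Cm^{-1}\chi^{2/3}\EEE$. By Young's inequality, $C(\epsilon/m)\chi^{2/3}\le c\chi/2+C'(\epsilon/m)^3$. Thus, with new constants,
\begin{equation}\label{bal}
\partial_2\Theta+\partial_1(\kappa\Theta)\ge c\chi\,\Delta u-C\Big(\frac\epsilon m\Big)^3\Delta u-\frac Cm\,\chi^{2/3}(dx+\om^2\nu).
\end{equation}

Let $I(t)=\int\Theta(x_1,t)\,dx_1\ge0$, and let $I^*$ be its maximum on $[t_0-T,t_0]$. We have $I(t_0)\le4r$. The set $\{\chi>s\}$ has area at most $2TI^*/s$. By \eqref{gam}, its measure with respect to $dx+\om^2\nu$ is at most $C(T+\om^3)(TI^*/s)^{1/2}$. Integrating against $s^{-1/3}ds$ over $(0,1)$, we obtain
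$$
\int\chi^{2/3}(dx+\om^2\,d\nu)\le C(T+\om^3)(TI^*)^{1/2}.
$$
Now integrate \eqref{bal} over $t<x_2<t_0$, once with $t$ a maximum point of $I$ and once with $t=t_0-T$. In view of \eqref{prod},
$$
I^*+mT\le C\Big(r+\frac{\epsilon^3\om T}{m^3}+\frac{T+\om^3}m\,(TI^*)^{1/2}\Big).
$$
Absorbing $I^*$, we find $m\le C\big(r/T+\epsilon^3\om/m^3+(T+\om^3)^2/m^2\big)$. Hence
$$
m\le C\big(r/T+(\epsilon^3\om)^{1/4}+(T+\om^3)^{2/3}\big),
$$
which implies \eqref{claim}.

Since $\sigma_2\ne0$, the same bound holds for the increments of $u_2$ along vertical segments. So $\Delta u(B_r)/r$ is bounded by a constant times the right-hand side of \eqref{claim}. Apply \eqref{lap}, replace $r$ by $4r$ and take $4T=r^{3/5}$. For small $r$ we get
\begin{equation}\label{rec}
\om(r)\le C\big(r^{2/5}+\om(r^{3/5})^{7/4}\big).
\end{equation}

Since $\om(r)\to0$ as $r\to0$, there is $r_0<1$ with $\om(r_0)<1$ such that
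$$
\om(r)\le\tfrac12r^{1/3}+\tfrac12\om(r^{3/5})^{5/3}\qquad\text{for }r\le r_0^{5/3}.
$$
Choose $\beta\in(0,1/3]$ with $\om(r)\le r^\beta$ on $[r_0^{5/3},r_0]$. By induction this inequality extends to $(0,r_0]$. Finally, \eqref{rec} improves any exponent $\beta$ to $\min\{2/5,\,21\beta/20\}$, and finitely many steps lead to $2/5$.

\subsection{Proof of Proposition \ref{pS}}

We first check the engulfing property:
\begin{equation}\label{eng}
p'-p\in\tfrac18S_h(p)\quad\Longrightarrow\quad\tfrac14S_h(p)\subset S_h(p')\subset4S_h(p).
\end{equation}
After subtracting a supporting affine function at $p$, we have $0\le v\le h$ on $p+S_h(p)$. If $p'-p$ and $q$ belong to $\frac12S_h(p)$, the second difference of $v$ at $p'$ with step $q$ is at most $2h$. By convexity $q/2\in S_h(p')$. So $p'-p\in\frac12S_h(p)$ already implies the first inclusion. If $p'-p\in\frac18S_h(p)$, it follows that $p-p'\in\frac12S_h(p')$, and exchanging the two points gives the second inclusion.

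Fix $\ve_0\in(0,1/16)$, and suppose that the statement fails for this $\ve_0$ at every typical point. In view of \eqref{area}, there are a bounded set $P$ of positive outer measure and constants $K$, $h_0$ such that
\begin{equation}\label{bad}
|S_h(p)|\le Kh^\theta\quad\text{and}\quad S_{\ve_0h}(p)\not\subset\tfrac1{24}S_h(p)\qquad\text{for all }p\in P,\ h\le h_0 .
\end{equation}
Put $Z_h(p)=p+\frac1{100}S_h(p)$. Let $n(h)$ be the largest number of disjoint sets $Z_h(p)$ with $p\in P$. It is finite because $v$ is Lipschitz.

Let $Z_h(p_i)$ be such a largest family. For each $p\in P$ the set $Z_h(p)$ meets some $Z_h(p_i)$, and we assign $p$ to this index $i$. Applying \eqref{eng} at a common point, we get
\begin{equation}\label{near}
\tfrac1{16}S_h(p_i)\subset S_h(p)\subset16S_h(p_i),\qquad Z_h(p)\subset p_i+\tfrac13S_h(p_i).
\end{equation}
In particular the sets $p_i+S_h(p_i)$ cover $P$, so
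\begin{equation}\label{lower}
n(h)\ge ch^{-\theta}.
\end{equation}

Now take disjoint sets $Z_{\ve_0h}(p)$ with $p\in P$, and count those for which $p$ is assigned to a given $i$. Pass to the normalized coordinates \eqref{norm} associated with $S_h(p_i)$. All constants in this count are absolute. By \eqref{near} the sets lie in $B_{1/2}$. By \eqref{bad} and \eqref{near}, each $S_{\ve_0h}(p)$ contains a vector of length $1/384$.

For $y\in B_{1/2}$ and $j=1,2$ put
$$
\delta_j(y,r)=\hat v(y+re_j)+\hat v(y-re_j)-2\hat v(y),
$$
and let $r_j(y)$ be the largest $r\le\sqrt{\ve_0}$ with $\delta_j(y,r)\le\ve_0$. If $y\in Z_{\ve_0h}(p)$, then by \eqref{eng} the set $S_{\ve_0h}(p)$ also contains $\pm\frac14r_j(y)e_j$. Hence $|Z_{\ve_0h}(p)|\ge c\min_jr_j(y)$. The number of our sets is therefore at most
$$
C\int_{B_{1/2}}\Big(\frac1{r_1}+\frac1{r_2}\Big)dy .
$$
Since $\delta_j(y,r)/r$ is nondecreasing in $r$,
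$$
\frac1{r_j(y)}\le\ve_0^{-1/2}+\ve_0^{-3/2}\,\delta_j(y,\sqrt{\ve_0}).
$$
On the other hand, $\int_{B_{1/2}}\delta_j(y,\sqrt{\ve_0})\,dy\le\ve_0\,\Delta\hat v(B_{3/4})\le C\ve_0$. Summing over $i$, we arrive at
$$
n(\ve_0h)\le C_0\,\ve_0^{-1/2}\,n(h),\qquad h\le h_0,
$$
with an absolute constant $C_0$. As $\theta>1/2$, we can choose $\ve_0$ at the outset so that $C_0\ve_0^{-1/2}<\ve_0^{-\theta}$. Iterating the last inequality then contradicts \eqref{lower}. The proposition is proved.

\begin{thebibliography}{99}

\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara. {\it Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{BW} M. Belloni and A. Wagner. Newton's problem of minimal resistance in the class of bodies with prescribed volume. J. Convex Anal. {\bf10}, 491--500 (2003).

\bibitem{BrFK} F. Brock, V. Ferone and B. Kawohl. A symmetry problem in the calculus of variations. Calc. Var. {\bf4}, 593--599 (1996).

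\bibitem{BFK} G. Buttazzo, V. Ferone and B. Kawohl. Minimum problems over sets of concave functions and related questions. Math. Nachr. {\bf173}, 71--89 (1995).

\bibitem{BG} G. Buttazzo and P. Guasoni. Shape optimization problems over classes of convex domains. J. Convex Anal. {\bf4}, 343--351 (1997).

\bibitem{BK} G. Buttazzo and B. Kawohl. On Newton's problem of minimal resistance. Math. Intelligencer {\bf15}, 7--12 (1993).

\bibitem{CD} L. Caravenna and S. Daneri. The disintegration of the Lebesgue measure on the faces of a convex function. J. Funct. Anal. {\bf258}, 3604--3661 (2010).

\bibitem{CMP} L. Caravenna, E. Marconi and A. Pinamonti. H\"older regularity of continuous solutions to balance laws and applications in the Heisenberg group. arXiv:2311.14518.

\bibitem{D} C. M. Dafermos. Continuous solutions for balance laws. Ric. Mat. {\bf55} (2006).

\bibitem{ELR} G. Ewald, D. G. Larman and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika {\bf17}, 1--20 (1970).

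\bibitem{Lax} P. D. Lax. Development of singularities of solutions of nonlinear hyperbolic partial differential equations. J. Math. Phys. {\bf5}, 611--613 (1964).

\bibitem{LZ} L. V. Lokutsievskiy and M. I. Zelikin. Hessian measures in the aerodynamic Newton problem. arXiv:1709.00241.

\bibitem{Lo} R. L\'opez. The Newton's problem assuming non-constant density of the fluid. arXiv:2605.11641.

\bibitem{P1} A. Plakhov. Method of nose stretching in Newton's problem of minimal resistance. Nonlinearity {\bf34}, 4716--4743 (2021).

\bibitem{P2} A. Plakhov. A solution to Newton's least resistance problem is uniquely defined by its singular set. Calc. Var. {\bf61}, no.~5 (2022). arXiv:2109.14207.

\bibitem{RSW} S. Reisner, C. Sch\"utt and E. Werner. Mahler's conjecture and curvature. Int. Math. Res. Not., no.~1, 1--16 (2012).

\bibitem{S} R. Schneider. {\it Convex Bodies: The Brunn--Minkowski Theory}. 2nd ed., Cambridge University Press, 2014.

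\bibitem{ZZ} R. Zhang and N. Zhang. A single-point obstruction to local minimality in the P\'olya--Szeg\H{o} capacity--area problem. arXiv:2611.35295.

\end{thebibliography}

\end{document}
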